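# Approximation of the Quadratic Knapsack Problem on Graphs of Subexponential Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the quadratic knapsack problem (QKP) with nonnegative profits, where the pairs of items that carry a joint profit form the edges of a graph. Pferschy and Schauer gave a PTAS for graphs with a fixed excluded minor. We extend their theorem to every graph class of subexponential expansion, and so to every hereditary class with strongly sublinear separators. Our scheme is deterministic and needs no embedding or decomposition as input. Its running time is a function of the class and the accuracy times a fixed polynomial. The growth condition is sharp under standard assumptions: if the Small Set Expansion Hypothesis holds and NP ⊄ BPP, then for every $\delta>0$ there is no PTAS on the graphs with expansion bounded by $2(1+\delta)^r$.

**Keywords:** quadratic knapsack problem, approximation scheme, shallow minors, sublinear separators, densest $k$-subgraph.

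## 1 Introduction

An instance of the Quadratic Knapsack Problem consists of a graph $G=(V,E)$ on $n$ items, a weight $w_v$ and a profit $p_v$ for each item, a profit $p_{uv}$ for each edge, and a capacity $c$. All these numbers are nonnegative integers. With $w(S)=\sum_{v\in S}w_v$, the problem is

$$(QKP)\qquad z^*=\max\{p(S): S\subseteq V,\ w(S)\le c\},\qquad p(S)=\sum_{v\in S}p_v+\sum_{uv\in E,\ u,v\in S}p_{uv}.$$

Items of weight zero can be packed in advance, which turns their edge profits into item profits of their neighbours. We therefore assume that all weights are positive. Unit weights, unit edge profits and zero item profits give the densest $k$-subgraph problem (DkS).

For general graphs, Taylor (2016) obtained an $O(n^{2/5+\varepsilon})$-approximation. Rader and Woeginger (2002) gave an FPTAS for series parallel graphs. Pferschy and Schauer (2016) extended it to bounded treewidth. They combined this with a decomposition of Demaine et al. (2005) to obtain a PTAS for $H$-minor-free graphs, for every fixed $H$. The last result is the one we improve.

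### 1.1 Connections to separators and shallow minors

A *depth-$r$ minor* of $G$ is a simple graph whose vertices are disjoint subsets of $V$, called branch sets. Each branch set must induce a connected graph of radius at most $r$, and adjacent branch sets must be joined by an edge of $G$. Let $\nabla_r(G)$ be the largest ratio of edges to vertices in such a minor.

For a function $\varphi\ge1$, let $\mathcal G_\varphi$ be the class of graphs with $\nabla_r(G)\le\varphi(r)$ for all $r\ge0$. It is closed under taking subgraphs and adding isolated vertices. A class has *polynomial expansion* if it lies in $\mathcal G_\varphi$ for a polynomial $\varphi$. It has *subexponential expansion* if it lies in $\mathcal G_\varphi$ for some $\varphi(r)=2^{o(r)}$.

Excluding a minor amounts to having a constant bound $\varphi$. Dvořák and Norin (2016) showed that a hereditary class has polynomial expansion exactly when it has strongly sublinear separators, that is, balanced separators of size $O(n^{1-a})$ for some $a>0$.

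The proof of Pferschy and Schauer carries over to *efficiently fractionally treewidth-fragile* classes (Dvořák 2016). In such a class one can compute a random vertex set that contains each vertex with small probability and whose removal leaves bounded treewidth. Dvořák conjectured that strongly sublinear separators imply fractional treewidth-fragility. His general decomposition leaves polylogarithmic treewidth (Dvořák 2018), and for QKP this gives only a quasi-polynomial scheme.

Other weighted problems meet the same obstacle. On classes of polynomial expansion, local search gives a PTAS for unweighted independent set (Har-Peled and Quanrud 2017), while the general schemes for the weighted problem take quasi-polynomial time. See Bonnet and Chang (2026) for a recent account. Our proof neither uses nor establishes fragility. It exploits the supermodularity of $p$ instead.

### 1.2 Contributions of this paper

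An EPTAS is a $(1-\varepsilon)$-approximation with running time $f(\varepsilon)\cdot\mathrm{poly}$. Throughout, poly denotes a polynomial in the input length whose degree is an absolute constant. We prove three results.

1. **QKP has a deterministic EPTAS on every class of subexponential expansion** (Theorem 10 in Section 4). To our knowledge, even a PTAS was not known for general classes of polynomial expansion.
2. On the same classes, enumeration followed by a greedy algorithm is already a PTAS. For polynomial expansion it takes time $n^{(1/\varepsilon)^{O(1)}}\mathrm{poly}$ (Theorem 6 in Section 3).
3. For any $\delta>0$, a PTAS for the bound $\varphi(r)=2(1+\delta)^r$ would give a PTAS for DkS on every class of bounded degree. Under the Small Set Expansion Hypothesis it would imply NP ⊆ BPP (Section 5).

The function $f$ in the first result grows very fast. The gain lies in the range of graph classes, and on planar graphs the scheme of Pferschy and Schauer remains faster.

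The proof has two parts. Sections 2 and 3 show that the largest ratio of profit to weight is almost attained by a set that weighs only a constant times as much as the heaviest item. Light items can therefore be packed greedily. Section 4 shows how to choose the few heavy items without enumerating all possibilities.

## 2 Decomposing Graphs of Subexponential Expansion

In Sections 2–4 we fix an integer-valued subexponential $\varphi$. Accuracy parameters are rationals in $(0,1/2]$. A *constant* depends only on $\varphi$ and these parameters, and *efficiently* means in deterministic time at most a constant times poly. The finitely many constants used for a given accuracy are built into the algorithm. For explicit bounds such as polynomials, they can be computed from the accuracy.

In this section each vertex has a positive rational *mass* $\rho(v)$, and $\rho(S)=\sum_{v\in S}\rho(v)$.

### 2.1 Balls of Small Mass

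The recent preprint *Strong coloring numbers and shallow minors* (2026, Lemma 3.2) shows that deleting a few vertices leaves polynomially many terminals in each ball. We need a weighted and algorithmic statement of the same kind, and prove it directly.

**Lemma 1.** *Let $r\ge1$, $d\ge1$, $L>0$ and $\nabla_r(G)\le d$. In polynomial time one can find a set $Z$ with*
$$|Z|\le152\,d^2(r+1)^2\rho(V)/L$$
*such that every ball of radius $r$ in $G-Z$ has mass less than $L$.*

**Proof.** Put $q(v)=8d\rho(v)/L$ and $Z_0=\{v:q(v)\ge1\}$. Every vertex has a load, initially zero. At all times, $Z$ consists of $Z_0$ and the vertices of load at least $1/(2(r+1))$.

Suppose that in round $i$ some ball of radius $r$ in $G-Z$ has $q$-value at least $8d$. Prune a breadth-first tree of this ball to a rooted tree $T_i$ of depth at most $r$ with $8d\le q(T_i)<8d+1$. For each $t\in T_i$, let $P_{i,t}$ be the path from the root to $t$, and add $q(t)$ to the load of every vertex on it. Stop when no such ball exists.

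The root of $T_i$ enters $Z$, so the number $s$ of rounds is at most $n$. One round adds at most $9d(r+1)$ to the total load. Hence
$$|Z|\le q(V)+18d(r+1)^2s,$$
and it suffices to prove $s\le q(V)$.

*Good paths.* Make each $t\notin Z_0$ a terminal independently with probability $q(t)$, and let $N$ be the number of terminals. Call $P_{i,t}$ *good* if $t$ is a terminal and $P_{i,t}$ meets no $P_{j,u}$ with $j<i$ and a terminal $u\ne t$. Paths with different indices are counted as different.

Before round $i$, the loads on $P_{i,t}$ sum to less than $1/2$. By the union bound, $P_{i,t}$ is good with probability at least $q(t)/2$. The expected number of good paths is thus at least $4ds$.

Two good paths that meet have the same tree or the same terminal. Call a vertex *shared* if it lies on good paths from two different trees. All good paths through a shared vertex then have the same terminal.

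*A shallow minor.* In a single step, discard every good path that is the only good path of its tree or of its terminal. At most $s+N$ paths are discarded. On a remaining path $P_{i,t}$, the end $t$ is shared and the root is not. Split the path just before its first shared vertex $x$ into a head and a tail.

A vertex of the head lies only on good paths of $T_i$. A vertex of the tail lies only on good paths with terminal $t$. Indeed, a good path through it with another terminal would belong to $T_i$. It would then contain the shared vertex $x$, which is impossible.

For each tree take the union of its heads, and for each terminal the union of its tails. By the previous paragraph, the nonempty ones among these sets are pairwise disjoint. They have radius at most $r$, and each remaining path joins a different pair of them. So at most $d(s+N)$ paths remain, and there are at most $2d(s+N)$ good paths. Taking expectations gives $4ds\le2d(s+q(V))$, that is, $s\le q(V)$. ∎

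### 2.2 Components of Small Mass

We combine Lemma 1 with ball growing (Awerbuch 1985). The radius increases as the masses decrease, so that the losses over all scales form a convergent series.

**Lemma 2.** *For every $\gamma$ there is a constant $K_1\ge1$ with the following property. Given $G\in\mathcal G_\varphi$ with all masses at most $M$, one can efficiently find a set $D$ with $\rho(D)\le2\gamma\rho(V)$ such that every component of $G-D$ has mass at most $K_1M$. For polynomial $\varphi$, we have $K_1=(1/\gamma)^{O(1)}$.*

**Proof.** Scale so that $M=1$. Put $\beta=1+\gamma/8$ and $\alpha=\beta^4\le1+\gamma$. Since $\varphi$ is subexponential, there is an integer $C$ with $(r+1)\varphi(r)\le C\beta^r$ for all $r$. Let $r_0\ge0$ be the least integer with
$$152\,C^2\alpha\sum_{r>r_0}\beta^{-2r}\le\gamma,\tag{1}$$
and put $K_1=\alpha^{r_0}$. For polynomial $\varphi$ we can take $C=(1/\gamma)^{O(1)}$, and then $K_1=(1/\gamma)^{O(1)}$.

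We remove vertices in phases $j=0,1,\dots$ until none is left. At the start of phase $j$, all remaining masses are at most $\alpha^{-j}$. Let $r=r_0+j+1$.

First apply Lemma 1 to the remaining graph with $d=C\beta^r/(r+1)$ and $L=K_1$, and move the resulting set to $D$. Its mass is at most
$$\alpha^{-j}\cdot152\,C^2\beta^{2r}\alpha^{-r_0}\rho(V)=152\,C^2\alpha\beta^{-2r}\rho(V).$$
By (1), these sets have total mass at most $\gamma\rho(V)$ over all phases.

Then repeat the following while some remaining vertex $v$ has mass above $\alpha^{-j-1}$. Let $B_i$ be the ball of radius $i$ around $v$ in the remaining graph. Since $\rho(B_r)<K_1<\alpha^r\rho(B_0)$, some $i<r$ satisfies $\rho(B_{i+1})\le\alpha\rho(B_i)$. Put $B_{i+1}\setminus B_i$ into $D$ and remove $B_{i+1}$.

The chosen sets $B_i$ are disjoint, so these steps add at most $\gamma\rho(V)$ to the mass of $D$. Each component of $G-D$ lies in one chosen set, which has mass less than $K_1$. There are $O(1+\gamma^{-1}\log(1/\min_v\rho(v)))$ phases. ∎

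### 2.3 Vertices of Large Mass

Vertices of large mass can be too valuable to delete, so we will copy them instead. The next lemma limits the number of copies. Its first step is the closure argument of Drange et al. (2016).

**Lemma 3.** *For every $\gamma$ there is a constant $K_2\ge1$ with the following property. Given $G\in\mathcal G_\varphi$ with masses $\rho$ and a set $H\subseteq V$, one can efficiently partition $V$ into sets $Z\supseteq H$ and $D$, and regions $V_0$ and $V_z$ for $z\in Z$, any of which may be empty, such that:*

1. *$|Z|\le K_2|H|$ and $\rho(D)\le2\gamma\rho(V)$;*
2. *no edge joins two different regions;*
3. *$V_0$ has no neighbour in $Z$, and each $V_z$ has at most $K_2$ neighbours in $Z$.*

*For polynomial $\varphi$, we have $K_2=(1/\gamma)^{O(1)}$.*

**Proof.** Let $r\ge2$ be the least integer with $(1+\gamma)^{r-1}>4r\varphi(r)^2+1$. Put
$$d=\varphi(r),\qquad\kappa=4rd^2,\qquad K_2=2rd\kappa^2+1.$$
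For polynomial $\varphi$ we have $r=O(\gamma^{-1}\log(1/\gamma))$, which gives the last claim. Say that $v$ *sees* $z\in Z\setminus\{v\}$ if they are joined by a path of length at most $r$ with no inner vertex in $Z$.

*The set $Z$.* Start with $Z=H$, partitioned into singleton branch sets. Suppose that some $v\notin Z$ sees vertices of $2d$ different branch sets. Take one witnessing path to each, omit the last vertices, and add the union to $Z$ as a new branch set. It has at most $2dr$ vertices and radius at most $r$.

After $s$ such steps, the branch sets form a depth-$r$ minor with $|H|+s$ vertices and at least $2ds$ edges. Hence $s\le|H|$. At the end, $|Z|\le(1+2dr)|H|$, and every vertex outside $Z$ sees at most $\kappa$ vertices.

*An order of $Z$.* Let $J$ be the graph on $Z$ that joins vertices which see each other, and fix a witnessing path for each edge. A vertex outside $Z$ lies on at most $\binom{\kappa}{2}$ of these paths, because it sees both ends of each. In any subgraph $J'$ of $J$, we can therefore greedily choose $|E(J')|/(r\kappa^2)$ or more edges whose paths are internally disjoint.

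These paths give a depth-$r$ minor on $V(J')$, so $|E(J')|\le rd\kappa^2|V(J')|$. By repeatedly removing a vertex of least degree, we order $Z$ so that each vertex has at most $K_2-1$ later neighbours in $J$.

*The regions.* For $z\in Z$, let $\sigma_z$ be $1/\kappa$ times the mass of the vertices outside $Z$ that see $z$. Then $\sum_z\sigma_z\le\rho(V)$.

Start with $U=V\setminus Z$ and process $Z$ in order. For the current $z$, let $B_i$ be the set of vertices of $U$ within distance $i$ of $z$ in $G[U\cup\{z\}]$. Since $\rho(B_r)\le\kappa\sigma_z$ and $(1+\gamma)^{r-1}>\kappa+1$, some $1\le i<r$ satisfies
$$\rho(B_{i+1})+\sigma_z\le(1+\gamma)(\rho(B_i)+\sigma_z).$$
Set $V_z=B_i$, put $B_{i+1}\setminus B_i$ into $D$, and remove $B_{i+1}$ from $U$. The final set $U$ is $V_0$.

Property 2 is immediate, and $\rho(D)\le\gamma\sum_z(\rho(V_z)+\sigma_z)\le2\gamma\rho(V)$. A processed vertex has no neighbour in $U$. So $V_0$ has no neighbour in $Z$, and every neighbour of $V_z$ in $Z$ is either $z$ or a later neighbour of $z$ in $J$. ∎

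## 3 PTAS for QKP on Graphs of Subexponential Expansion

Write $p(A,B)$ for the total profit of the edges between disjoint sets $A$ and $B$. For all $S,S'\subseteq V$,
$$p(S)+p(S')=p(S\cup S')+p(S\cap S')-p(S\setminus S',S'\setminus S).\tag{2}$$
In particular, $p$ is supermodular. The *density* of a nonempty set $S$ is $p(S)/w(S)$. A set of maximum density can be found in polynomial time by parametric flows (Gallo et al. 1989).

### 3.1 Dense Sets of Small Weight

**Lemma 4.** *For every $\eta$ there is an integer constant $K$ with the following property. Let $G\in\mathcal G_\varphi$ be nonempty, with all weights at most $\tau$ and maximum density $\lambda$. Then one can efficiently find a nonempty set of weight at most $K\tau$ and density at least $(1-\eta)\lambda$. For polynomial $\varphi$, we have $K=(1/\eta)^{O(1)}$.*

**Proof.** If $\lambda=0$, take any item. Otherwise restrict $G$ to a set of maximum density, and scale weights and profits so that $\tau=\lambda=1$. Then $p(V)=w(V)=:\Omega$, and $p(S)\le w(S)$ for all $S$.

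Put $\gamma=\eta/14$ and $M=4K_2^2/\gamma$, and define
$$\rho(v)=w_v+p_v+\sum_{u:\,uv\in E}p_{uv}.$$
Since $\rho(V)\le3\Omega$, the set $H=\{v:\rho(v)>M\}$ has at most $3\Omega/M$ elements. Apply Lemma 3 to $H$, and then Lemma 2 to $G-Z$. Let $D$ be the union of the two deleted sets. We obtain
$$\rho(D)\le12\gamma\Omega,\qquad|Z|\le3K_2\Omega/M\le\gamma\Omega.$$

Every component of $G-Z-D$ lies in one region and has weight at most $K_1M$. Within each region, merge components into groups of weight at most $2K_1M$, with at most one group of weight below $K_1M$. The number of groups outside $V_0$ is at most $\Omega/M+|Z|\le4K_2\Omega/M$.

Add to each group its neighbours in $Z$, and call the resulting sets $U_i$. Each has weight at most $K:=\lceil2K_1M+K_2\rceil$, and
$$\sum_iw(U_i)\le\Omega+4K_2^2\Omega/M=(1+\gamma)\Omega.$$

Every vertex or edge that avoids $D$ and is not contained in $Z$ lies in some $U_i$. Since $p(Z)\le w(Z)\le|Z|$,
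$$\sum_ip(U_i)\ge\Omega-\rho(D)-p(Z)\ge(1-13\gamma)\Omega.$$
So some $U_i$ has density at least $(1-13\gamma)/(1+\gamma)\ge1-\eta$. ∎

### 3.2 Greedy Algorithm

Let $I$ be a set of *light* items, each of weight at most $\tau$, and let $X\subseteq V\setminus I$. For $\lambda,b\ge0$ define
$$F_\lambda(X)=\max_{S\subseteq I}\big(p(X\cup S)-\lambda w(S)\big),\qquad u_X(b)=\min_{\lambda\ge0}\big(F_\lambda(X)+\lambda b\big).$$
This is the Lagrangian bound of Chaillou et al. (1989), and $F_\lambda(X)$ is computed by one minimum cut. The function $u_X$ is nondecreasing, and $u_X(0)=p(X)$. Moreover, $u_X(b)\ge p(X\cup Y)$ whenever $Y\subseteq I$ and $w(Y)\le b$.

**Algorithm 1: Fill$(X,I,b)$**

1. Set $A=\emptyset$.
2. While $w(A)<b$ and $A\ne I$: apply Lemma 4 to $G[I\setminus A]$ with item profits $p_v+p(\{v\},X\cup A)$, and add the resulting set to $A$.
3. Return $X\cup A$.

**Lemma 5.** *Fill runs efficiently. Its output has weight at most $w(X)+b+K\tau$ and profit at least $(1-\eta)u_X(b)$.*

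**Proof.** The bounds on time and weight follow from Lemma 4. We show that
$$p(X\cup A)\ge(1-\eta)\,u_X(w(A))\tag{3}$$
holds throughout. It holds for $A=\emptyset$.

Consider an iteration. Let $t=w(A)$, and let $\lambda_A$ be the maximum density in the instance passed to Lemma 4. For every $S\subseteq I$, supermodularity gives
$$p(X\cup S)-p(X\cup(S\cap A))\le p(X\cup A\cup S)-p(X\cup A)\le\lambda_Aw(S\setminus A).$$
So for $\lambda\ge\lambda_A$, the maximum defining $F_\lambda(X)$ is attained by a subset of $A$. As such subsets weigh at most $t$, the expression $F_\lambda(X)+\lambda t$ is nondecreasing for $\lambda\ge\lambda_A$. Its minimum is therefore attained at some $\lambda\le\lambda_A$, and this multiplier shows that
$$u_X(t+y)\le u_X(t)+\lambda_Ay\qquad\text{for all }y\ge0.$$
If the added set has weight $y$, it raises the profit by at least $(1-\eta)\lambda_Ay$. This preserves (3).

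If the algorithm stops with $w(A)\ge b$, the claim follows from (3). If it stops with $A=I$, its profit is $F_0(X)\ge u_X(b)$. ∎

Partial enumeration, as in Sahni (1975), now gives a first scheme. The *contribution* of an item $v$ of an optimal solution $S^*$ is $p_v+p(\{v\},S^*\setminus\{v\})$. The contributions sum to at most $2z^*$, and deleting items loses at most their total contribution.

**Theorem 6.** *QKP has a PTAS on every class of subexponential expansion. On a class of polynomial expansion it takes time $n^{(1/\varepsilon)^{O(1)}}\mathrm{poly}$.*

**Proof.** Put $\eta=\varepsilon/2$ and $k=\lceil4K/\varepsilon\rceil$. Every feasible set $X$ of at most $k$ items is a candidate solution. In addition, for every such $X$ and every item weight $\tau$, run Fill with
$$I=\{v\notin X:w_v\le\tau\},\qquad b=c-w(X)-K\tau,$$
provided that $b\ge0$. All outputs are feasible. Return the best candidate or output.

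We may assume $|S^*|>k$. Take the $k$ heaviest items of $S^*$, let $\tau$ be their least weight, and let $Y$ be the rest of $S^*$. From these $k$ items delete the $K$ of least contribution, and call the remainder $X$. Then $w(Y)\le b$ and $p(X\cup Y)\ge(1-2K/k)z^*$. By Lemma 5, this run gives profit at least $(1-\varepsilon/2)^2z^*$. ∎

## 4 EPTAS for QKP on Graphs of Subexponential Expansion

To avoid enumerating $X$, we replace $F_\lambda(X)$ by a sum of local terms. This sum never exceeds $F_\lambda(X)$, it is large enough for a suitable part of an optimal solution, and it can be optimized by dynamic programming.

### 4.1 Weak Reachability

Given a linear order $\prec$ of $V$, let $W_r(v)$ be the set of vertices $u$ that are joined to $v$ by a path of length at most $r$ on which $u$ is the smallest vertex. In particular, $v\in W_r(v)$.

**Proposition 7** (Zhu 2009; Dvořák 2013). *For every fixed $r$ there is an integer $\omega(r)$, depending only on $\varphi$ and $r$, such that for $G\in\mathcal G_\varphi$ one can compute in linear time an order with $|W_r(v)|\le\omega(r)$ for all $v$.*

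The next lemma is a version of Zhu's construction of low tree-depth colourings.

**Lemma 8.** *Let $k,R\ge1$, and suppose that $|W_{2^{k+1}R}(v)|\le\omega$ for all $v$. In polynomial time one can colour $V$ with $\omega$ colours so that the following holds. For every set $Q$ that uses at most $k$ colours, one can find in polynomial time a tree-decomposition of $G[Q]$ of width less than $2^k$ in which each set $W_R(v)\cap Q$ lies in a bag.*

**Proof.** Colour greedily along $\prec$, giving $v$ a colour not used on $W_{2^{k+1}R}(v)\setminus\{v\}$. Let $G^+$ be the graph that joins each $v$ to the other vertices of $W_{2R}(v)$. It contains $G$. If $u\prec u'$ both lie in $W_R(v)$, then $u\in W_{2R}(u')$. So $W_R(v)$ is a clique of $G^+$.

Consider a path of $G^+$ on at most $2^k$ vertices. Its smallest vertex belongs to $W_{2^{k+1}R}(v)$ for every $v$ on the path, so its colour occurs only once there. Deleting this vertex and using induction shows that a path on $2^j$ vertices has at least $j+1$ colours, for $j\le k$.

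Hence $G^+[Q]$ has no path on $2^k$ vertices. The root paths of a depth-first forest of $G^+[Q]$ form the required bags, since every clique lies on such a path. ∎

### 4.2 A Local Lower Bound

Fix a set $I$ of items of weight at most $\tau$, and an order with $|W_R(v)|\le\omega$ for all $v$. For $x\in X\subseteq V\setminus I$ put
$$g_\lambda(x,X)=F_\lambda\big(X\cap W_R(x)\big)-F_\lambda\big((X\cap W_R(x))\setminus\{x\}\big)\ \ge0,$$
$$\Phi_\lambda(X)=F_\lambda(\emptyset)+\sum_{x\in X}g_\lambda(x,X).$$

**Lemma 9.** *For all $\lambda\ge0$, $X\subseteq V\setminus I$ and $Y\subseteq I$,*
$$\Big(1-\frac{|X|}R\Big)p(X\cup Y)-\lambda\big(w(Y)+|X|\,\omega\tau\big)\ \le\ \Phi_\lambda(X)\ \le\ F_\lambda(X).$$

**Proof.** Put $h(S)=p(S)-\lambda w(S\cap I)$ and $f(T)=\max_{S\subseteq T}h(S)$. Then $F_\lambda(X')=f(X'\cup I)$ for all $X'\subseteq V\setminus I$. The function $h$ is supermodular. So is $f$, as one sees by taking the union and intersection of two maximizers. Thus the gain $f(T\cup\{x\})-f(T)$ is nondecreasing in $T\not\ni x$.

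List $X$ as $x_1\prec x_2\prec\cdots$, and put $X_i=\{x_1,\dots,x_i\}$. Since $X\cap W_R(x_i)\subseteq X_i$, we have $g_\lambda(x_i,X)\le F_\lambda(X_i)-F_\lambda(X_{i-1})$. Summing proves the upper bound.

For the lower bound, fix $i$ and write
$$x=x_i,\qquad A=X_{i-1}\cap W_R(x),\qquad B=X_{i-1}\setminus A,\qquad P=Y\cap W_R(x).$$
We claim that
$$f(Y\cup A\cup\{x\})-f(Y\cup A)\ \ge\ f(Y\cup X_i)-f(Y\cup X_{i-1})-\frac{p(X\cup Y)}R-\lambda\omega\tau.\tag{4}$$

*A cheap layer.* Let $C_j$ be the ball of radius $j$ around $x$ in $G[(Y\setminus P)\cup\{x\}]$. No edge joins $C_{R-1}$ to $B$. Otherwise there would be a path of length at most $R$ from $x$ to an earlier vertex in $B$, with all inner vertices in $Y\setminus P$. Its smallest vertex would lie in $W_R(x)\setminus\{x\}$, contrary to the definitions of $B$ and $P$.

The sets of edges between consecutive layers are disjoint. As in Baker (1994), some $0\le j<R$ therefore satisfies $p(C_j,C_{j+1}\setminus C_j)\le p(X\cup Y)/R$. For $C=C_j$ we get
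$$p\big(C,\ B\cup(Y\setminus(P\cup C))\big)\le p(X\cup Y)/R.\tag{5}$$

*Splitting a maximizer.* Let $S_0$ attain $f(Y\cup A)$, and let $S$ attain $f(Y\cup X_i)$. We may assume $S_0\subseteq S$, because $h(S\cup S_0)\ge h(S)+h(S_0)-h(S\cap S_0)\ge h(S)$. Define
$$S'=S_0\cup\big(S\cap(C\cup P\cup A)\big),\qquad S''=S_0\cup(S\setminus C).$$
Then $S'\subseteq Y\cup A\cup\{x\}$, $S''\subseteq Y\cup X_{i-1}$ and $S'\cup S''=S$. Also $S'\cap S''=S_0\cup(S\cap(P\cup A))$, which gives $h(S'\cap S'')\ge h(S_0)-\lambda\omega\tau$.

Finally, $S'\setminus S''\subseteq C$ and $S''\setminus S'\subseteq B\cup(Y\setminus(P\cup C))$. By (2) and (5),
$$h(S')+h(S'')\ge h(S)+h(S_0)-\lambda\omega\tau-p(X\cup Y)/R.$$
This proves (4).

As $Y\subseteq I$, the left side of (4) is at most $g_\lambda(x_i,X)$. Sum over $i$, and use $F_\lambda(\emptyset)\ge f(Y)$ and $f(X\cup Y)\ge p(X\cup Y)-\lambda w(Y)$. ∎

### 4.3 The Approximation Scheme

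**Theorem 10.** *QKP has a deterministic EPTAS on every class of subexponential expansion.*

**Proof.** Let $\varepsilon=1/m$ for an integer $m\ge8$. It suffices to obtain profit $(1-7\varepsilon)z^*$, and we may assume $z^*\ge1$. Take $K$ from Lemma 4 with $\eta=\varepsilon$. For $k\ge1$ put $\omega_k=\omega(2^{k+1}km)$, and define
$$k_0=1,\qquad k_{j+1}=k_j+k_j\omega_{k_j}+K+1,\qquad N=k_{2m}.$$

We may assume that some optimal solution $S^*$ has at least $N$ items. To ensure this, multiply all weights by $N+1$, add $N$ isolated items of weight 1 and profit 0, and use the capacity $(N+1)c+N$. The feasible sets of original items do not change. Number the items so that $w_1\ge\dots\ge w_n$.

*Choices.* The algorithm tries all combinations of the following.

- A number $k\in\{k_0,\dots,k_{2m-1}\}$. Put $R=km$ and $\omega=\omega_k$, and compute the order and colouring of Section 4.1.
- An index $a\le n$. Put $\tau=w_a$ and $I=\{a+1,\dots,n\}$.
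- A budget $b\in\{\tau,2\tau,\dots,(n+k\omega)\tau\}$.
- A power of two $z$ with $1\le z\le2p(V)$.
- A set of at most $k$ colours. Let $Q$ consist of the items outside $I$ with these colours.

For each combination put $\theta=\varepsilon z/k$ and $\Lambda=\{i\varepsilon z/b:0\le i\le m\}$. Define
$$\operatorname{val}(X)=\min_{\lambda\in\Lambda}\Big(F_\lambda(\emptyset)+\lambda b+\min\Big\{z,\ \sum_{x\in X}\theta\big\lfloor g_\lambda(x,X)/\theta\big\rfloor\Big\}\Big).$$
Among the sets $X\subseteq Q$ with $w(X)\le c-b-K\tau$, if there are any, find one of maximum value and run Fill$(X,I,b)$. Return the best output. All outputs are feasible by Lemma 5.

*Running time.* The number of combinations is at most a constant times poly. To maximize val, take the tree-decomposition of Lemma 8, made rooted and binary. Charge each $x\in Q$ to one node whose bag contains $W_R(x)\cap Q$. The restriction of $X$ to this bag determines whether $x\in X$. If so, it also determines each $g_\lambda(x,X)$, which is computed by two minimum cuts.

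A state at a node consists of a subset of its bag and a vector in $\{0,\theta,\dots,z\}^\Lambda$. The vector records the sums of the rounded terms of the chosen items charged in the subtree, capped at $z$. For each state we store the least total weight of these items.

All terms are nonnegative, so capping partial sums does not change the final vector. A node's table is obtained by combining the states of its children that agree with its own subset on common vertices, and adding its own charges. Each table has at most $2^{2^k}(mk+1)^{m+1}$ entries, which is a constant. The table at the root yields the required $X$.

*Approximation ratio.* List $S^*$ by increasing item number. Consider the $2m$ blocks formed by the positions $k_j+1,\dots,k_{j+1}$. One of them, say block $j$, has total contribution at most $\varepsilon z^*$. Let $X^*$ and $Y^*$ be the items of $S^*$ before and after it. Then $p(X^*\cup Y^*)\ge(1-\varepsilon)z^*$.

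Consider the combination in which $k=k_j=|X^*|$, the item $a$ is the last one of this block, the colours are those of $X^*$, and
$$b=\big(\lceil w(Y^*)/\tau\rceil+k\omega\big)\tau,\qquad z^*\le z<2z^*.$$
Then $X^*\subseteq Q$ and $Y^*\subseteq I$. The block has $k\omega+K+1$ items of weight at least $\tau$, so
$$w(X^*)+b+K\tau\le w(S^*)\le c.$$
Thus $X^*$ is among the sets considered.

Lemma 9 gives $\Phi_\lambda(X^*)+\lambda b\ge(1-\varepsilon)^2z^*$ for every $\lambda\ge0$. Rounding loses at most $k\theta\le2\varepsilon z^*$, and a capped sum is already at least $z^*$. The selected set $X$ therefore satisfies
$$\operatorname{val}(X)\ge\operatorname{val}(X^*)\ge(1-4\varepsilon)z^*.$$

It remains to bound $u_X(b)$. If $\lambda>z/b$, then $F_\lambda(X)+\lambda b\ge z^*$. Otherwise let $\lambda'$ be the least element of $\Lambda$ with $\lambda'\ge\lambda$. Since $F_\lambda$ is nonincreasing in $\lambda$, the upper bound of Lemma 9 gives
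$$F_\lambda(X)+\lambda b\ \ge\ \Phi_{\lambda'}(X)+\lambda'b-\varepsilon z\ \ge\ \operatorname{val}(X)-2\varepsilon z^*.$$
Hence $u_X(b)\ge(1-6\varepsilon)z^*$. By Lemma 5, Fill returns profit at least $(1-7\varepsilon)z^*$. ∎

With the theorem of Dvořák and Norin quoted in Section 1.1, we obtain the following.

**Corollary 11.** *On every hereditary class with strongly sublinear separators there is an EPTAS for QKP, and hence for DkS with nonnegative edge weights.*

## 5 Hardness for Exponential Expansion

Fix $\delta>0$, and let $\mathcal E_\delta$ be the class of graphs with $\nabla_r\le2(1+\delta)^r$ for all $r$. We reduce DkS with bounded degree to QKP on $\mathcal E_\delta$.

Let $G$ be a loopless multigraph of maximum degree at most $\Delta$, where $\Delta\ge3$. Fix an integer $\ell\ge\max\{5,\,12\log\Delta/\log(1+\delta)\}$. Obtain $G'$ by replacing each edge with a path of length $\ell$.

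**Lemma 12.** *The graph $G'$ belongs to $\mathcal E_\delta$.*

**Proof.** A connected set with $t$ original vertices is left by at most $2+(\Delta-2)t$ edges. In a branch set of radius at most $r$, the original vertices are within distance $2r/\ell$ of each other in $G$, so $t\le\Delta^{2r/\ell+1}$. For $r\ge\ell/5$, all degrees of a depth-$r$ minor are thus at most
$$\Delta^{2r/\ell+2}\le\Delta^{12r/\ell}\le(1+\delta)^r.$$

For $r<\ell/5$ we have $4r+1<\ell$, so two adjacent branch sets cannot both contain original vertices. Every edge of the minor then has an end of degree at most 2, which gives $\nabla_r(G')\le2$. ∎

**Theorem 13.** *Suppose that QKP has a PTAS on $\mathcal E_\delta$. Then, for all fixed $\Delta$ and $\zeta>0$, DkS on loopless multigraphs of maximum degree $\Delta$ can be approximated in polynomial time with additive error $\zeta k$. In particular, DkS has a PTAS on every class of bounded degree.*

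**Proof.** Put $B=\lceil2\ell\Delta^2/\zeta\rceil$ and $c=k(B+\ell\Delta)$. Add $c$ isolated vertices to $G'$, and use the following data.

| vertices / edges | profit | weight |
|---|---|---|
| original vertex $v$ | $B+\deg v$ | $B+\deg v$ |
| subdivision vertex | 0 | 2 |
| added isolated vertex | 1 | 1 |
| edge | 2 | |

For a set $S$ of items, let $A$ be its original vertices and $\partial S$ the set of edges leaving $S$. Let $e(A)$ be the number of edges of $G$ inside $A$. Counting edge ends gives
$$p(S)=w(S)+\sum_{v\in A}\deg v-|\partial S|\ \le\ w(S)+2e(A),\tag{6}$$
because each edge of $G$ that leaves $A$ yields an edge of $\partial S$.

Take an optimal set of $k$ vertices of $G$, inducing $e^*$ edges, together with the subdivision vertices of these edges. Its weight is at most $c$, and we fill the remaining capacity with isolated vertices. Equality holds in (6), so $z^*\ge c+2e^*$.

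Since $2e^*\le c$, every $(1-\varepsilon)$-approximate solution has $e(A)\ge e^*-\varepsilon c$. It also has $|A|\le k+k\ell\Delta/B$. Adjusting $A$ to exactly $k$ vertices loses at most $k\ell\Delta^2/B\le\zeta k/2$ edges. The choice $\varepsilon=\zeta/(2(B+\ell\Delta))$ proves the first claim.

For the second claim, the instance is trivial if $k\le1$ or $G$ has fewer than $\lfloor k/2\rfloor$ edges. In all other cases $e^*\ge k/3$. ∎

The Small Set Expansion Hypothesis (Raghavendra and Steurer 2010) concerns regular graphs on $n$ vertices. The edge expansion of a set is the number of edges leaving it divided by the sum of its degrees. The hypothesis states that for every $\eta>0$ there is $\mu>0$ for which the following two cases are NP-hard to distinguish:

- some set of $\mu n$ vertices has edge expansion at most $\eta$;
- every set of $\mu n$ vertices has edge expansion at least $1-\eta$.

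**Corollary 14.** *If the Small Set Expansion Hypothesis holds and NP ⊄ BPP, then QKP has no PTAS on $\mathcal E_\delta$, for any $\delta>0$.*

**Proof.** We use the standard degree reduction by sampling (cf. Trevisan 2001). Take $\eta=1/4$ and $k=\mu n$. The largest fraction of the edges induced by $k$ vertices is at least $3\mu/4$ in the first case and at most $\mu/4$ in the second.

Sample $Cn$ edges independently, where $C=\lceil1000/\mu^2\rceil$. By Hoeffding's inequality, the induced fractions of all vertex sets are preserved up to $\mu/20$, except with probability at most $2^{n+1}e^{-5n}$.

Each degree in the sample is binomial with mean $2C$. So the expected number of edges at vertices of degree above $\Delta$ is at most $n(4C^2+2C)/\Delta$. For a large constant $\Delta$, deleting them removes at most $\mu Cn/20$ edges with probability at least $0.9$.

With probability above $2/3$, the DkS optimum of the resulting multigraph is at least $0.65\,Ck$ in the first case and at most $0.3\,Ck$ in the second. Given a PTAS on $\mathcal E_\delta$, Theorem 13 with $\zeta=1$ would distinguish the two cases. ∎
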